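\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Convergence Proof for Weighted $K$-Asynchronous Federated Learning with Unbounded Staleness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Weighted $K$-asynchronous federated learning (WKAFL), due to Zhou, Li, Ren and Yang, accumulates stale gradients from heterogeneous clients in a momentum term. Its main guarantee, the stage-two theorem, allows a non-convex loss, a varying learning rate and unbounded staleness. The existing proof compares every stored gradient with the current true gradient, which leads to a sum over four time indices. This paper gives a shorter proof. One induction shows that each stored gradient need only be charged for its own error and for the movement that it has caused. Squaring this bound and telescoping gives a sharper inequality, which implies the original one with all its constants. Separately, we show that the companion stage-one theorem is false as printed, and we prove a replacement with the intended rate.
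\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

\IEEEPARstart{I}{n} federated learning (FL), clients with different data and different speeds train a common model. A $K$-asynchronous server updates the model as soon as $K$ gradients have arrived. This saves waiting time, but the gradients are stale and reflect only part of the data. Zhou et al.~\cite{zhou} designed WKAFL to handle both difficulties. It selects the gradients that agree with an estimate of the true gradient and accumulates them with momentum. In a second stage it also clips them relative to that estimate.

The convergence result for unbounded staleness announced in the title and abstract of \cite{zhou} is the stage-two theorem \cite[Theorem 5.3]{zhou}. Most of its proof is spent on the momentum term. An old gradient is still in use after the model has moved, and each move is itself a combination of old gradients. Expanding both dependencies produces nested sums, which must then be estimated and reordered.

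This paper avoids that expansion and makes three contributions.
\begin{enumerate}
\item We prove the stage-two theorem at full strength, for the same learning rates and with the same constants. The whole proof is Appendix \ref{app:two}. It compares only consecutive models and uses no result of \cite{zhou}.
\item The proof yields a bound whose error coefficients are simpler and never larger than the original ones.
\item The stage-one theorem for bounded staleness \cite[Theorem 5.1]{zhou} cannot be reproved, because it is false as printed. We give a counterexample and prove a replacement under different learning rate conditions. This part is independent of the main proof.
\end{enumerate}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:prelim} fixes the setting. Section \ref{sec:idea} explains the idea, Section \ref{sec:analysis} states the results, and Section \ref{sec:conclusion} concludes.

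\section{Related Work}\label{sec:related}

\subsection{Inexact Gradients}
A step along an inexact direction decreases a smooth loss up to the squared error of that direction. This standard inequality appears, for example, in Li et al.~\cite[Lemma 2]{page}, and Ajalloeian and Stich \cite{biased} use a version of it for biased gradients. Zhou et al.~\cite{zhou} complete the corresponding square once for each stored gradient.

We complete it once for the whole accumulated direction. We keep two devices of \cite{zhou}: the division of the error into estimation, selection and drift, and the final passage from the estimated gradient to the true one.

\subsection{Momentum}
The closest technique is that of Cutkosky and Mehta \cite{cm}. They write a recursion for the error of the momentum vector and apply the triangle inequality to it. Their steps are normalized, so the drift per step is bounded by a constant. Beikmohammadi et al.~\cite{bkm} treat momentum with biased gradients and a constant learning rate, through a Lyapunov function that contains the squared error. Fatkhullin et al.~\cite[Appendix J]{ftr} give a short analysis in which the learning rate varies in proportion to the averaging weight.

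These results do not contain the stage-two theorem, whose learning rate may vary irregularly, and we know of no proof of that theorem besides the original. We borrow the recursion of \cite{cm}. What we add is the induction hypothesis of Lemma \ref{lem:key}, which handles unnormalized steps of arbitrary size without a Lyapunov function. Our stage-one replacement is a routine use of the auxiliary sequence familiar from momentum SGD, as in Yu et al.~\cite{yu}.

\section{Preliminary}\label{sec:prelim}

\subsection{Problem Framework}
At iteration $j$ the server holds a model $w_j$, an estimate $\bar g_j$ of $\nabla F(w_j)$, clipped gradients $\bar g_{j,1},\dots,\bar g_{j,K}$, and weights $p_{j,i}\ge0$ with $\sum_i p_{j,i}=1$. The clipping rule of stage two enforces
\begin{equation}\label{eq:clip}
\|\bar g_{j,i}\|\le B\|\bar g_j\|.
\end{equation}
With momentum parameter $\alpha\ge0$ and learning rates $\eta_j\ge0$, the update analyzed in \cite[Appendix C]{zhou} is
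\begin{equation}\label{eq:update}
w_{j+1}=w_j-\eta_jd_j,\qquad
d_j=\sum_{k=1}^j\alpha^{j-k}u_k,\qquad
u_k=\sum_{i=1}^Kp_{k,i}\bar g_{k,i}.
\end{equation}
The pseudo-code in \cite{zhou} places the momentum inside $\bar g_{j,i}$ instead. Read literally, it has the form \eqref{eq:update} with $\alpha=0$, a case that is also covered.

\subsection{Definitions and Assumptions}
\begin{assumption}[Smoothness]\label{as:smooth}
The loss $F$ has a minimizer $w^*$, and $\nabla F$ is $L$-Lipschitz. In particular,
\begin{equation}\label{eq:smooth}
F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\tfrac L2\|w'-w\|^2.
\end{equation}
\end{assumption}

This is Assumption 3.1 of \cite{zhou} as it is used there. The printed inequality interchanges the two function values, and the proof uses both \eqref{eq:smooth} and the Lipschitz bound. The next assumption consists of Equations (11) and (12) of \cite{zhou}.

\begin{assumption}[Selection and Estimation Errors]\label{as:error}
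There are constants $\sigma_e,M_e,\sigma_c\ge0$ such that, for every $j$,
\[
\sum_{i=1}^Kp_{j,i}\|\bar g_{j,i}-\bar g_j\|^2\le\sigma_e^2+M_e\|\bar g_j\|^2,
\qquad
\|\bar g_j-\nabla F(w_j)\|\le\sigma_c.
\]
\end{assumption}

\noindent\textbf{Notations.}
Norms are Euclidean, empty sums are zero, and $0^0=1$. There are $J$ iterations. We write $\nabla_j=\nabla F(w_j)$, $\Delta=F(w_1)-F(w^*)$ and
\[
s_j=\sum_{k=1}^j\alpha^{j-k},\qquad
\gamma_j=\eta_js_j,\qquad
\mu_j=\frac1{s_j}\sum_{k=1}^j\alpha^{j-k}(j-k),\qquad
e_j=d_j-s_j\nabla_j.
\]
Thus $s_j$ is the total weight of the stored gradients, $\gamma_j$ is the effective learning rate, $\mu_j$ is the mean age of the stored gradients, and $e_j$ is the accumulated error.

\section{Tracking the Accumulated Error}\label{sec:idea}

\subsection{Motivation}
The proof in \cite{zhou} treats the $jK$ stored gradients separately. It first applies Jensen's inequality twice to split the squared step among them. For a gradient received at time $l$, it then expands $w_j-w_l$ over all intermediate steps $t$, all gradients $k$ stored at step $t$, and all clients, applying convexity at each of the three levels. The resulting sum over $(j,l,t,k)$ is reordered twice to collect the coefficient of each squared gradient.

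\subsection{Basic Idea}
We ask how much error a stored gradient causes, rather than how outdated it has become. The share of $u_k$ in step $t$ is $\eta_t\alpha^{t-k}u_k$. This movement affects the whole accumulator, whose weight is $s_t$, so it adds at most $L\gamma_t\alpha^{t-k}\|u_k\|$ to the error. By time $j$ the addition has been multiplied by $\alpha^{j-t}$.

The two powers combine to $\alpha^{j-k}$. This factor does not depend on $t$, and it is exactly the weight of $u_k$ in $d_j$. The drift can therefore be attached to $u_k$, next to its original error. The index $l$ and the differences $w_j-w_l$ are not needed, and the squared step never has to be split.

\section{Analysis}\label{sec:analysis}

The proof for stage two has three steps.
\begin{itemize}
\item Step 1: We bound $\|e_j\|$ by induction, following Section \ref{sec:idea}.
\item Step 2: We square the bound and insert it into the descent inequality, which telescopes.
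\item Step 3: We enlarge the coefficients to those of \cite{zhou}. This step serves only to recover the original form.
\end{itemize}

\begin{theorem}[Stage Two]\label{thm:two}
Suppose that \eqref{eq:clip}, \eqref{eq:update} and Assumptions \ref{as:smooth} and \ref{as:error} hold, and that $\eta_j\le1/(Ls_j)$ for $j\le J$. Put
\[
\Lambda_{j,k}=3\alpha^{j-k}\Big(M_e+L^2B^2\mu_j\sum_{t=k}^{j-1}\gamma_t^2\Big).
\]
Then
\begin{equation}\label{eq:sharp}
\sum_{j=1}^J\frac{\gamma_j}2\|\nabla_j\|^2
\le\Delta+\frac32(\sigma_c^2+\sigma_e^2)\sum_{j=1}^J\gamma_j
+\sum_{1\le k\le j\le J}\eta_j\Lambda_{j,k}\big(\|\nabla_k\|^2+\sigma_c^2\big).
\end{equation}
Consequently, the conclusion of \cite[Theorem 5.3]{zhou} holds:
\begin{equation}\label{eq:original}
\frac1J\sum_{j=1}^JV_j\|\nabla F(w_j)\|^2
\le\frac1J\sum_{j=1}^J\Big(\frac{3\eta_js_j}2C
+\eta_j\sigma_c^2\sum_{l=1}^j\sum_{t=l}^{j-1}\eta_t^2s_tI_{j,l,t}\Big)+\frac{\Delta}J,
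\end{equation}
where $C=\sigma_c^2+2M_e\sigma_c^2+\sigma_e^2$, $I_{j,l,t}=3L^2B^2s_t\alpha^{j-l}(j-l)$ and
\[
V_k=\frac{\eta_ks_k}2-\sum_{j=k}^J\eta_j\Big(3M_e\alpha^{j-k}
+\sum_{t=k}^{j-1}\eta_t^2\alpha^{t-k}\sum_{l=1}^tI_{j,l,t}\Big).
\]
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix \ref{app:two}.
\end{IEEEproof}

No expectation is taken, so the weights and learning rates may depend on the observed gradients in any way. As in \cite{zhou}, staleness and non-IID data enter only through Assumption \ref{as:error}. The original statement also assumes client-level unbiasedness, variance bounds and $V_j\ge0$. None of these is needed for \eqref{eq:original}, although the last is what makes it informative.

\begin{remark}
Let $\alpha<1$ and $\eta_j=\eta$. Put $h=\eta/(1-\alpha)$ and $\mu=\alpha/(1-\alpha)$, and suppose $0<h\le1/L$. Since $\gamma_j=(1-\alpha^j)h$ and $\mu_j\le\mu$, we have $\sum_{j\ge k}\eta\Lambda_{j,k}\le h\lambda/2$, where $\lambda=6(M_e+L^2B^2\mu^2h^2)$. Hence \eqref{eq:sharp} gives
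\[
\frac1J\sum_{j=1}^J(1-\alpha^j-\lambda)\|\nabla_j\|^2
\le\frac{2\Delta}{hJ}+(3+\lambda)\sigma_c^2+3\sigma_e^2.
\]
If $6M_e<1-\alpha$ and $\eta=1/\sqrt J$, this is the rate $\mathcal O(1/\sqrt J+C)$ of \cite{zhou}.
\end{remark}

We turn to stage one. The printed theorem fails even for one client with exact gradients and a quadratic loss, as Appendix \ref{app:counter} shows. Our replacement uses the following sampling model.

\begin{assumption}[Sampling in Stage One]\label{as:sample}
The update is \eqref{eq:update} with a deterministic $w_1$ and unclipped gradients, $u_j=\sum_ip_{j,i}g_{j,i}$. A $\sigma$-field $\mathcal F_j$ determines $u_1,\dots,u_{j-1}$, as well as the clients, the weights and the staleness values $0\le\tau_{j,i}\le\min(\tau_{max},j-1)$ of iteration $j$. Given $\mathcal F_j$, the $g_{j,i}$ are independent, with means $b_{j,i}=\nabla F_i(w_{j-\tau_{j,i}})$ and variances at most $(\sigma_c^2+M_c\|b_{j,i}\|^2)/m$. Here $m$ is the batch size, and the loss $F_i$ of the sending client satisfies $\|\nabla F_i-\nabla F\|\le G$.
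\end{assumption}

Thus the weights may not depend on the current samples. The cosine weights of WKAFL need not have this property, but \cite[Lemma B.1]{zhou} also relies on it when it moves the weights outside an expectation.

\begin{theorem}[Stage One, Replacement]\label{thm:one}
Suppose that Assumptions \ref{as:smooth} and \ref{as:sample} hold, that $\alpha<1$, and that the learning rates are deterministic with $\rho\eta\le\eta_j\le\eta$, where $\eta>0$ and $0<\rho\le1$. Put $h=\eta/(1-\alpha)$, $\mu=\alpha/(1-\alpha)$ and $\theta=Lh+2L^2h^2(\mu^2+\tau_{max}^2)$. If $\theta(1+M_c/m)\le\rho/2$, then
\[
\frac\rho J\sum_{j=1}^J\E\|\nabla_j\|^2
\le\frac{2\Delta}{hJ}+2G^2+\frac{\theta\sigma_c^2}{mJ}\sum_{j=1}^J\sum_{i=1}^K\E[p_{j,i}^2].
\]
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix \ref{app:one}.
\end{IEEEproof}

\begin{remark}
Take $p_{j,i}=1/K$ and $\eta_j=\sqrt{K/J}$. The condition on $\theta$ holds for large $J$, and the bound is $\mathcal O(1/\sqrt{KJ}+1/J+G^2)$. This is the rate asserted in \cite[Remark 5.2]{zhou}.
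\end{remark}

\section{Conclusion}\label{sec:conclusion}
The convergence theorem of WKAFL for unbounded staleness follows from one induction on the accumulated error and the standard descent inequality. Charging each stored gradient for the movement it causes removes the comparison of distant models and gives a bound at least as strong. For bounded staleness, the printed theorem is false, but its intended rate holds when the weights do not depend on the current samples.

\begin{thebibliography}{9}
\bibitem{zhou} Z. Zhou, Y. Li, X. Ren, and S. Yang, ``Towards efficient and stable K-asynchronous federated learning with unbounded stale gradients on non-IID data,'' arXiv:2203.01214, 2022. All references to statements are to this version.
\bibitem{page} Z. Li, H. Bao, X. Zhang, and P. Richt\'arik, ``PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization,'' arXiv:2008.10898, 2020.
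\bibitem{biased} A. Ajalloeian and S. U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.
\bibitem{cm} A. Cutkosky and H. Mehta, ``Momentum improves normalized SGD,'' arXiv:2002.03305, 2020.
\bibitem{bkm} A. Beikmohammadi, S. Khirirat, and S. Magn\'usson, ``Parallel momentum methods under biased gradient estimations,'' arXiv:2403.00853, 2024.
\bibitem{ftr} I. Fatkhullin, A. Tyurin, and P. Richt\'arik, ``Momentum provably improves error feedback!'' arXiv:2305.15155, 2023.
\bibitem{yu} H. Yu, R. Jin, and S. Yang, ``On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization,'' arXiv:1905.03817, 2019.
\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

\begin{lemma}\label{lem:key}
Under Assumption \ref{as:smooth}, the update \eqref{eq:update} satisfies
\[
\|e_j\|\le\sum_{k=1}^j\alpha^{j-k}\Big(\|u_k-\nabla_k\|+L\|u_k\|\sum_{t=k}^{j-1}\gamma_t\Big).
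\]
\end{lemma}
\begin{IEEEproof}[Proof of Lemma \ref{lem:key}]
For $j=1$ this is an equality. Since $d_{j+1}=\alpha d_j+u_{j+1}$ and $s_{j+1}=\alpha s_j+1$,
\[
e_{j+1}=\alpha\big(e_j+s_j(\nabla_j-\nabla_{j+1})\big)+(u_{j+1}-\nabla_{j+1}).
\]
Here $s_j\|\nabla_j-\nabla_{j+1}\|\le L\gamma_j\|d_j\|\le\sum_{k\le j}\alpha^{j-k}L\|u_k\|\gamma_j$. Adding this to the bound for $\|e_j\|$ appends the term $t=j$ to each inner sum. Multiplying by $\alpha$ and adding $\|u_{j+1}-\nabla_{j+1}\|$ gives the bound for $j+1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:two}]
By convexity, \eqref{eq:clip} and Assumption \ref{as:error} give $\|u_k\|\le B\|\bar g_k\|$ and $\|u_k-\bar g_k\|^2\le\sigma_e^2+M_e\|\bar g_k\|^2$. Lemma \ref{lem:key} then yields
\[
\|e_j\|\le s_j\sigma_c+\sum_{k\le j}\alpha^{j-k}\|u_k-\bar g_k\|
+LB\sum_{k\le t<j}\alpha^{j-k}\gamma_t\|\bar g_k\|.
\]
The weights $\alpha^{j-k}$ add up to $s_j$ in the first sum and to $s_j\mu_j$ in the second. So $(a+b+c)^2\le3(a^2+b^2+c^2)$ and the Cauchy--Schwarz inequality give
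\begin{equation}\label{eq:square}
\frac{\|e_j\|^2}{s_j}\le3s_j(\sigma_c^2+\sigma_e^2)+\sum_{k\le j}\Lambda_{j,k}\|\bar g_k\|^2.
\end{equation}
By \eqref{eq:smooth} and $L\eta_j\le1/s_j$,
\[
F(w_{j+1})-F(w_j)\le-\eta_j\langle\nabla_j,d_j\rangle+\frac{\eta_j}{2s_j}\|d_j\|^2
=\frac{\eta_j}{2s_j}\|e_j\|^2-\frac{\gamma_j}2\|\nabla_j\|^2.
\]
Insert \eqref{eq:square} and $\frac12\|\bar g_k\|^2\le\|\nabla_k\|^2+\sigma_c^2$, and sum over $j\le J$. Since $F(w_{J+1})\ge F(w^*)$, this proves \eqref{eq:sharp}.

To recover the original form, observe that the oldest $t$ stored gradients have mean age at least that of all $j$ of them. Their total weight is $\alpha^{j-t}s_t$, so
\[
\mu_j\alpha^{j-t}s_t\le\sum_{l=1}^t\alpha^{j-l}(j-l).
\]
Multiplying by $3L^2B^2\eta_t^2s_t\alpha^{t-k}$ and summing over $t=k,\dots,j-1$ shows that
\[
\Lambda_{j,k}\le3M_e\alpha^{j-k}+\sum_{t=k}^{j-1}\eta_t^2\alpha^{t-k}\sum_{l=1}^tI_{j,l,t}.
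\]
Substitute this into the last sum of \eqref{eq:sharp}. The coefficient of $\|\nabla_k\|^2$ there becomes $\gamma_k/2-V_k$, by the definition of $V_k$. Because $\sum_{k\le t}\alpha^{t-k}=s_t$, the coefficient of $\eta_j\sigma_c^2$ there becomes $3M_es_j+\sum_{l\le t<j}\eta_t^2s_tI_{j,l,t}$. Rearranging and dividing by $J$ gives \eqref{eq:original}.
\end{IEEEproof}

\section{Counterexample for Stage One}\label{app:counter}

Take one client with exact gradients, so that $K=1$ and $\sigma_c=M_c=G=\tau_{max}=0$. We read the undefined constant $M_G$ in \cite[Theorem 5.1]{zhou} as $M_c$, as its proof does. That theorem then asserts that $\sum_{j\le J}\frac{\gamma_j}2\|\nabla_j\|^2\le\Delta$ whenever $\eta_j\le1/(2L)$ and
\begin{equation}\label{eq:printed}
L^2\sum_{t=l}^J(J-t)\sum_{k=l}^t\alpha^{k-t}\eta_k^2s_k<\frac14\qquad(1\le l\le J).
\end{equation}

Let $F(w)=w^2/2$ and $w_1=1$, so that $L=1$ and $\Delta=1/2$. For a large integer $N$, put $\alpha=1-1/N$ and $J=N+5$. Set $\eta_j=0$ for $j\le N$ and $\eta_j=1/(2s_j)$ for $j>N$. This even meets the stronger bound $\eta_j\le1/(2Ls_j)$ used in the proof in \cite{zhou}. For $j>N$ we have $s_j\ge N(1-\alpha^N)\ge N/2$. The left side of \eqref{eq:printed} has at most ten nonzero terms, each at most $2\alpha^{-4}/N$. Hence \eqref{eq:printed} holds for large $N$.

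We have $w_1=\dots=w_{N+1}=1$ and, for $j>N$,
\[
w_{j+1}=w_j-\frac12-\frac1{2s_j}\sum_{k=N+2}^j\alpha^{j-k}(w_k-1).
\]
Therefore $(w_{N+1},\dots,w_{N+5})\to(1,\frac12,0,-\frac12,-1)$ as $N\to\infty$, and
\[
\sum_{j=1}^J\frac{\gamma_j}2\|\nabla_j\|^2\to\frac14\Big(1+\frac14+0+\frac14+1\Big)=\frac58>\Delta.
\]
So the assertion fails for large $N$. By continuity it still fails if the zero learning rates are replaced by sufficiently small positive ones. The schedule satisfies the hypotheses of the theorem, although it is not generated by the adaptation rule of WKAFL.

\section{Proof of Theorem \ref{thm:one}}\label{app:one}

\begin{IEEEproof}[Proof of Theorem \ref{thm:one}]
Write $\tau=\tau_{max}$. Set $\eta_j=\eta$ for $j>J$ and $d_t=0$ for $t\le0$. Define
\[
h_j=\sum_{l\ge j}\alpha^{l-j}\eta_l\in[\rho h,h],\qquad z_j=w_j-\alpha h_jd_{j-1}.
\]
Then $z_1=w_1$, and $h_j=\eta_j+\alpha h_{j+1}$ gives $z_{j+1}=z_j-h_ju_j$. Moreover,
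\[
\|\nabla F(z_j)-\nabla_j\|\le L\eta\mu\|d_{j-1}\|,\qquad
\|b_{j,i}-\nabla_j\|\le G+L\eta\sum_{t=j-\tau}^{j-1}\|d_t\|.
\]
Polarization and Young's inequality therefore give
\begin{align*}
\langle\nabla F(z_j),b_{j,i}\rangle
&\ge\tfrac12\|\nabla_j\|^2+\tfrac14\|b_{j,i}\|^2-\tfrac12\|b_{j,i}-\nabla_j\|^2-\|\nabla F(z_j)-\nabla_j\|^2\\
&\ge\tfrac12\|\nabla_j\|^2+\tfrac14\|b_{j,i}\|^2-G^2-R_j,
\end{align*}
where $R_j=L^2\eta^2\big(\mu^2\|d_{j-1}\|^2+\tau\sum_{t=j-\tau}^{j-1}\|d_t\|^2\big)$.

With all sums over $j\le J$ and $i\le K$, let
\[
U=\sum_j\E\|u_j\|^2,\qquad
Y=\sum_{j,i}\E\big[p_{j,i}\|b_{j,i}\|^2\big],\qquad
S=\frac{\sigma_c^2}m\sum_{j,i}\E[p_{j,i}^2].
\]
These are finite by induction on $j$. Conditional independence and convexity give $U\le S+(1+M_c/m)Y$. Summing $\|d_j\|^2\le(1-\alpha)^{-1}\sum_{k\le j}\alpha^{j-k}\|u_k\|^2$ gives $\sum_j\E\|d_j\|^2\le U/(1-\alpha)^2$. Hence $\sum_j\E R_j\le L^2h^2(\mu^2+\tau^2)U$.

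Apply \eqref{eq:smooth} to $z_j$ and $z_{j+1}$. Since $z_j$ is $\mathcal F_j$-measurable and $\E[u_j\mid\mathcal F_j]=\sum_ip_{j,i}b_{j,i}$, taking expectations and summing yields
\[
\frac{\rho h}2\sum_j\E\|\nabla_j\|^2+\frac{\rho h}4Y\le\Delta+hJG^2+\frac{h\theta}2U.
\]
By the condition on $\theta$, the last term is at most $h\theta S/2+\rho hY/4$. Cancel the terms in $Y$ and divide by $hJ/2$.
\end{IEEEproof}

\end{document}
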